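# Minimal-order Appointed-time Unknown Input Observers: A Short Proof and Explicit Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Lv, Li and Duan on minimal-order appointed-time unknown input observers. The theorem concerns linear time-invariant systems that satisfy a matching rank condition and have no invariant zeros. It states that a pair of minimal-order observers with separated poles recovers the state exactly after almost any preset time. We work directly with the part of the state that the current output leaves undetermined, so that the observers need no model reconfiguration and no Sylvester equation. A single Lyapunov equation then supplies both gains. After a common rescaling, one error flow is an isometry and the other is a strict contraction, so these gains work for every preset time. Finally, the original observer, with any of its permitted gains, is shown to have the same dynamics, which gives the theorem in its original form.

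**Key words:** Appointed-time unknown input observer, minimal-order observer, pairwise observer structure, Lyapunov equation

## 1 Introduction

Observers in the sense of [Luenberger (1964)] estimate the state of a system from its input and output. When disturbances or faults are present, part of the input is unavailable, and the standard model is

$$
\dot x=Ax+Bu+Ew,\qquad y=Cx+Du+Fw. \tag{1}
$$

Here $x\in\mathbb R^n$ is the state, $u\in\mathbb R^p$ and $y\in\mathbb R^m$ are measured, and $w\in\mathbb R^q$ is unknown.

Asymptotic estimation for (1) is well understood. The subspace viewpoint on unknown inputs goes back to Basile and Marro (1969) and Bhattacharyya (1978). Existence conditions in terms of ranks were given in Hautus (1983), and a design based on generalized inverses was developed in Hou and Müller (1994).

An appointed-time observer must return the exact state from a preset time $\tau$ onward. Engel and Kreisselmeier (2002) achieved this with two Luenberger observers and one delay, and Raff et al. (2006) extended their pairwise structure to (1) with $F=0$. Other exact observers use finite memory [Medvedev and Toivonen (1994)], unbounded gains [Holloway and Krstic (2019)] or periodic delayed feedback [Cao et al. (2026)]. Mazenc and Malisoff (2022) used an observability Gramian to remove the invertibility condition of earlier delay-based designs.

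The closest work is Lv et al. (2022). Its main result, Theorem 5, shows under Assumption 1 below that, for almost all $\tau>0$, the pairwise structure can be realized with order $2r$, where

$$
r=n-\operatorname{rank}\begin{bmatrix}C&F\end{bmatrix}+\operatorname{rank}(F).
$$

As in that paper, "minimal-order" is the name for this order, and no lower bound is claimed. The proof given there is the only one we know. It rewrites the model three times and quotes two rank lemmas from Hou and Müller (1994). It then takes solutions of two Sylvester equations subject to an invertibility requirement, pads both observers to dimension $n$ with artificial poles, and analyzes a $2n\times2n$ determinant.

The present proof starts from an arbitrary solution of the output equation. The true state differs from it in only $r$ coordinates, and an observer for these coordinates can be written down at once. The difference of two such observers is measurable, and two samples of it reveal the estimation error. One Lyapunov equation gives existence, stability and invertibility together, for every $\tau>0$. Apart from elementary linear algebra and analysis, the only tool quoted is the eigenvector test of Hautus (1969): a pair $(X,Y)$ is observable if and only if no complex eigenvector of $X$ lies in $\ker Y$, and dually for controllability.

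Two ingredients are borrowed. The pairwise structure and Lemma 2, which is needed only for arbitrary gains, are due to Engel and Kreisselmeier (2002). The shifted Lyapunov equation is Bass's stabilization device [Armstrong (1975); see also Zhou et al. (2008)]. Our contribution is the direct derivation, together with the use of Bass's gain and one half of it as the two gains of the pair.

Section 2 constructs the observer and its gains. Section 3 deduces the theorem for the exact formulas of Lv et al. (2022) and gives an example. Section 4 concludes.

*Notations:* $X^+$ is any matrix with $XX^+X=X$ and $X^+XX^+=X^+$. Real subspaces are complexified when complex vectors occur. For $P>0$, $\|v\|_P=(v^\top Pv)^{1/2}$. A pair $(M_1,M_2)$ of square matrices of equal size is *separated* if there is a $\sigma$ with $\Re\lambda_2<\sigma<\Re\lambda_1<0$ for all eigenvalues $\lambda_i$ of $M_i$. "Almost all $\tau>0$" means all but finitely many in each bounded interval. Inputs are locally integrable, and differential equations hold almost everywhere on $t\ge0$.

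## 2 Minimal-order Appointed-time Unknown Input Observers

### 2.1 Problem Analysis

The hypothesis is that of Lv et al. (2022).

**Assumption 1.** The matrices in (1) satisfy

$$
\begin{aligned}
1^\circ\quad&\operatorname{rank}\begin{bmatrix}0&F\\F&CE\end{bmatrix}=\operatorname{rank}(F)+\operatorname{rank}\begin{bmatrix}E\\F\end{bmatrix};\\
2^\circ\quad&\operatorname{rank}\begin{bmatrix}A-sI&E\\C&F\end{bmatrix}=n+\operatorname{rank}\begin{bmatrix}E\\F\end{bmatrix}\quad\text{for all }s\in\mathbb C.
\end{aligned}
$$

Define

$$
\mathcal V=\{x:Cx\in\operatorname{im}F\},\qquad \mathcal W=E\ker F,\qquad \bar A=A-EF^+C.
$$

The map $(x,w)\mapsto x$ sends $\ker\begin{bmatrix}C&F\end{bmatrix}$ onto $\mathcal V$ with kernel $\{0\}\times\ker F$, so $\dim\mathcal V=r$. If $r=0$, the current values of $y$ and $u$ determine $x$, so we assume $r\ge1$. Let the columns of $N\in\mathbb R^{n\times r}$ be a basis of $\mathcal V$. Then $FF^+CN=CN$.

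**Lemma 1.** *Under Assumption 1, the following statements hold.*

$1^\circ$ $\mathcal V\cap\mathcal W=\{0\}$.

$2^\circ$ *If $s\in\mathbb C$, $v\in\mathbb C^r$ and $(\bar A-sI)Nv\in\mathcal W$, then $v=0$.*

**Proof.** Put $\mathcal K=\ker E\cap\ker F$ and $\mathcal S=\{b\in\ker F:Eb\in\mathcal V\}\supseteq\mathcal K$. The map $(a,b)\mapsto b$ sends the kernel of the left-hand matrix in condition $1^\circ$ onto $\mathcal S$, with kernel $\ker F\times\{0\}$. That condition therefore reads

$$
\operatorname{rank}(F)+q-\dim\mathcal S=\operatorname{rank}(F)+q-\dim\mathcal K.
$$

Hence $\mathcal S=\mathcal K$ and $\mathcal V\cap\mathcal W=E\mathcal S=\{0\}$.

The kernel of the left-hand matrix in condition $2^\circ$ has dimension $\dim\mathcal K$, so it equals $\{0\}\times\mathcal K$. If $(\bar A-sI)Nv=Ek$ with $Fk=0$, then $(Nv,\,-F^+CNv-k)$ lies in this kernel. Thus $v=0$. ∎

Next, take one solution of the output equation and the velocity that it predicts:

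$$
\begin{bmatrix}x_y\\w_y\end{bmatrix}=\begin{bmatrix}C&F\end{bmatrix}^+(y-Du),\qquad f=Ax_y+Bu+Ew_y.
$$

These signals are known. Since $C(x-x_y)+F(w-w_y)=0$, we have $x-x_y=N\xi$ for some $\xi(t)\in\mathbb R^r$, and $w-w_y+F^+CN\xi\in\ker F$. Substitution into (1) gives

$$
x=x_y+N\xi,\qquad \dot x\in f+\bar AN\xi+\mathcal W. \tag{2}
$$

It remains to estimate $\xi$.

### 2.2 Observer Design

Call $T\in\mathbb R^{r\times n}$ *admissible* if $TN=I_r$ and $T\mathcal W=\{0\}$. Given admissible $T_1$ and $T_2$, put $M_i=T_i\bar AN$ and run

$$
\dot z_i=M_i\xi_i+T_if,\qquad \xi_i=z_i-T_ix_y,\qquad i=1,2. \tag{3}
$$

These dynamics have order $2r$. With $d=\xi_1-\xi_2$ and $\Delta=I_r-e^{M_2\tau}e^{-M_1\tau}$, the estimate for $t\ge\tau$ is

$$
\hat x(t)=x_y(t)+N\Big(\xi_1(t)-\Delta^{-1}\big[d(t)-e^{M_2\tau}d(t-\tau)\big]\Big). \tag{4}
$$

**Lemma 2** (Engel and Kreisselmeier (2002)). *For any separated pair $(M_1,M_2)$, the matrix $I-e^{M_2\tau}e^{-M_1\tau}$ is invertible for almost all $\tau>0$.*

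**Proof.** We have $e^{M_2\tau}e^{-M_1\tau}=e^{(M_2-\sigma I)\tau}e^{(\sigma I-M_1)\tau}\to0$ as $\tau\to+\infty$. The determinant is thus an entire function of $\tau$ that is not identically zero. ∎

**Theorem 1.** *Let $T_1,T_2$ be admissible. Whenever $\Delta$ is invertible, the observer (3)–(4) gives $\hat x(t)=x(t)$ for all $t\ge\tau$, all inputs and all initial states. If $(M_1,M_2)$ is separated, this is the case for almost all $\tau>0$.*

**Proof.** Let $e_i=\xi_i-\xi$. Applying $T_i$ to (2) gives $T_ix=T_ix_y+\xi$ and $T_i\dot x=T_if+M_i\xi$. Subtracting these from (3), we get

$$
e_i=z_i-T_ix,\qquad \dot e_i=M_ie_i. \tag{5}
$$

Since $d=e_1-e_2$,

$$
d(t)-e^{M_2\tau}d(t-\tau)=e_1(t)-e^{M_2\tau}e_1(t-\tau)=\Delta e_1(t).
$$

Hence $\hat x=x_y+N(\xi_1-e_1)=x$. The last assertion is Lemma 2. ∎

### 2.3 Gain Design

Suppose that Assumption 1 holds. By Lemma 1, an admissible matrix $T_0$ exists. Choose $R$ with $\ker R=\mathcal V\oplus\mathcal W$, and put

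$$
A_r=T_0\bar AN,\qquad C_r=R\bar AN.
$$

Take any $\alpha>0$ such that all eigenvalues of $A_\alpha=A_r+\alpha I$ have positive real part, and set

$$
P=\int_0^\infty e^{-A_\alpha^\top t}C_r^\top C_re^{-A_\alpha t}\,dt,\qquad
T_i=T_0-\frac i2P^{-1}C_r^\top R,\quad i=1,2. \tag{6}
$$

Integrating the derivative of the integrand shows that $A_\alpha^\top P+PA_\alpha=C_r^\top C_r$.

**Theorem 2.** *Under Assumption 1, the gains (6) are well defined and admissible, and $(M_1,M_2)$ is separated. For every $\tau>0$, the resulting observer (3)–(4) of order $2r$ gives $\hat x(t)=x(t)$ for all $t\ge\tau$.*

**Proof.** If $A_rv=sv$ and $C_rv=0$, then $(\bar A-sI)Nv\in\ker T_0\cap\ker R=\mathcal W$, and $v=0$ by Lemma 1. Thus $(A_r,C_r)$ is observable and $P>0$. The $T_i$ are admissible because $R$ vanishes on $\mathcal V$ and $\mathcal W$.

We have $M_i=A_r-\frac i2P^{-1}C_r^\top C_r$. For $v_i(t)=e^{(M_i+\alpha I)t}v$, the Lyapunov equation yields

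$$
\frac{d}{dt}\|v_1\|_P^2=0,\qquad \frac{d}{dt}\|v_2\|_P^2=-\|C_rv_2\|^2.
$$

If $C_rv_2$ vanishes on $[0,\tau]$, then $\dot v_2=A_\alpha v_2$ there, and observability forces $v=0$. In the norm $\|\cdot\|_P$, therefore, $e^{(M_1+\alpha I)\tau}$ is an isometry and $e^{(M_2+\alpha I)\tau}$ has norm less than one.

It follows that the eigenvalues of $M_1$ lie on the line $\Re s=-\alpha$, and those of $M_2$ lie strictly to its left. It also follows that

$$
e^{M_2\tau}e^{-M_1\tau}=e^{(M_2+\alpha I)\tau}e^{-(M_1+\alpha I)\tau}
$$

has norm less than one. Hence $\Delta$ is invertible, and Theorem 1 applies. ∎

**Remark 1.** Theorem 2 settles the existence question of Lv et al. (2022) without pole placement, determinants or Lemma 2, and its gains do not depend on $\tau$. Formula (4) inverts an $r\times r$ matrix in place of a $2n\times2n$ one, and it delays only the $r$-dimensional signal $d$.

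**Remark 2.** For arbitrary separated gains, "almost all" cannot be replaced by "all". Consider $\dot a=b$, $\dot b=0$, $y=a$, with $a,b\in\mathbb R^2$ and $N=\begin{bmatrix}0&I\end{bmatrix}^\top$. Any $M_i$ is obtained from $T_i=\begin{bmatrix}M_i&I\end{bmatrix}$. For

$$
M_1=\begin{bmatrix}-1&2\\0&-1\end{bmatrix},\qquad M_2=\begin{bmatrix}-2&0\\-2&-2\end{bmatrix},
$$

we find $\det(e^{M_1\tau}-e^{M_2\tau})=4e^{-3\tau}\big(\sinh^2(\tau/2)-\tau^2\big)$, which changes sign on $(0,\infty)$.

## 3 Application to the Observer of Lv, Li and Duan

This section checks that no design of Lv et al. (2022) has been lost. To recall their observer, let

$$
\Pi=I-FF^+,\quad \bar C=\Pi C,\quad \bar E=E(I-F^+F),\quad J=\bar E(\bar C\bar E)^+,\quad G=I-J\bar C,
$$

and let $\bar C_0=\bar C_1\bar C$ consist of a maximal independent set of rows of $\bar C$. Thus $\ker\bar C_0=\ker\bar C=\mathcal V$ and $\operatorname{im}\bar E=\mathcal W$.

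A *design* consists of matrices $\mathcal M_i,\mathcal H_i,\mathcal T_i,\bar M_i$, $i=1,2$, such that

$$
\mathcal T_iG\bar A-\mathcal M_i\mathcal T_i=\mathcal H_i\bar C_0,\qquad
\mathcal U_i=\begin{bmatrix}\mathcal T_i\\ \bar C_0\end{bmatrix}^{-1}\text{ exists}, \tag{7}
$$

and the matrices $\Lambda_i=\mathcal U_i\operatorname{diag}(\mathcal M_i,\bar M_i)\,\mathcal U_i^{-1}$ form a separated pair. It is also required that $(\mathcal M_i,\mathcal H_i)$ be controllable and that $\mathcal M_i$ share no eigenvalue with $G\bar A$. With $\tilde y=y-Du$ and $y_0=\bar C_1(I-\bar CJ)\Pi\tilde y$, the observer in their Section 3.4 is

$$
\dot z_i=\mathcal M_iz_i+\mathcal H_iy_0+\mathcal T_iG\big[(EF^++\bar AJ\Pi)\tilde y+Bu\big],\qquad
\eta_i=\mathcal U_i\begin{bmatrix}z_i\\y_0\end{bmatrix}, \tag{8}
$$

$$
\hat x(t)=J\Pi\tilde y(t)+\begin{bmatrix}I&0\end{bmatrix}
\begin{bmatrix}I&e^{\Lambda_1\tau}\\I&e^{\Lambda_2\tau}\end{bmatrix}^{-1}
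\begin{bmatrix}\eta_1(t)-e^{\Lambda_1\tau}\eta_1(t-\tau)\\ \eta_2(t)-e^{\Lambda_2\tau}\eta_2(t-\tau)\end{bmatrix}. \tag{9}
$$

**Theorem 3** (Theorem 5 of Lv et al. (2022)). *Under Assumption 1, for every design and almost all $\tau>0$, the observer (8)–(9) is well defined and gives $\hat x(t)=x(t)$ for all $t\ge\tau$.*

**Proof.** We first show that (8) is an instance of (3). Clearly $GN=N$. The columns of $G\bar E$ lie in $\mathcal W$, and also in $\mathcal V$ because $\bar CG\bar E=0$. Hence $G\bar E=0$ by Lemma 1.

By (7), $\mathcal T_iN$ is invertible. A change of basis for $z_i$ leaves $\eta_i$ and $\Lambda_i$ unchanged, so we may assume $\mathcal T_iN=I$. Then $T_i=\mathcal T_iG$ is admissible, and multiplying the Sylvester equation by $N$ gives $\mathcal M_i=M_i$. From $\tilde y=Cx_y+Fw_y$ we obtain

$$
J\Pi\tilde y=(I-G)x_y,\qquad y_0=\bar C_0Gx_y,\qquad GEF^+\tilde y=G(A-\bar A)x_y+GEw_y.
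$$

So (8) becomes

$$
\dot z_i=M_iz_i+(\mathcal H_i\bar C_0-\mathcal T_iG\bar A)Gx_y+T_if=M_i(z_i-T_ix_y)+T_if,
$$

which is (3).

Formula (9) is now evaluated as in Lv et al. (2022). Since $G(x-x_y)=N\xi$, we have $y_0=\bar C_0Gx$. By (5), the error $\eta_i-Gx=\mathcal U_i\begin{bmatrix}e_i^\top&0\end{bmatrix}^\top$ solves $\dot\varepsilon=\Lambda_i\varepsilon$. Each $\eta_i$ in (9) may therefore be replaced by $Gx$, and the last vector in (9) equals

$$
\begin{bmatrix}I&e^{\Lambda_1\tau}\\I&e^{\Lambda_2\tau}\end{bmatrix}\begin{bmatrix}Gx(t)\\-Gx(t-\tau)\end{bmatrix}.
$$

This block matrix is invertible exactly when $e^{\Lambda_1\tau}-e^{\Lambda_2\tau}$ is, which holds for almost all $\tau$ by Lemma 2. For these $\tau$, we get $\hat x=(I-G)x_y+Gx=x_y+N\xi=x$. ∎

Theorem 3 takes a design as given. The gains (6) also provide one.

**Corollary 1.** *Under Assumption 1, there is a design for which (8)–(9) is well defined and exact for every $\tau>0$.*

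**Proof.** Use (6) with $\alpha$ also larger than $\|G\bar A\|$, and take $\mathcal T_i=T_i$, $\mathcal M_i=M_i$, $\bar M_1=-\alpha I$ and $\bar M_2=-2\alpha I$. Since $T_iG=T_i$, the matrix $T_iG\bar A-M_iT_i$ vanishes on $\mathcal V=\ker\bar C_0$, so it has the form $\mathcal H_i\bar C_0$. Since $T_iN=I$, the matrix $\mathcal U_i$ exists.

Both spectral requirements follow from the eigenvalue locations in the proof of Theorem 2. A left eigenvector $\ell$ of $M_i$ with $\ell\mathcal H_i=0$ would make $\ell T_i$ a left eigenvector of $G\bar A$ with the same eigenvalue. Hence $(M_i,\mathcal H_i)$ is controllable.

Finally, $\bar C_0\Lambda_i=\bar M_i\bar C_0$ and $\Lambda_iN=NM_i$. If $e^{\Lambda_1\tau}v=e^{\Lambda_2\tau}v$, the first identity gives $v\in\mathcal V$. The second then gives $v=0$, because $\Delta$ is invertible. So the proof of Theorem 3 applies to every $\tau>0$. ∎

**Example 1.** Take the agent model in Example 1 of Lv et al. (2022), with its input regarded as unknown:

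$$
A=\begin{bmatrix}0&1&0\\1&-1&1\\0&-8&1\end{bmatrix},\qquad
E=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad
C=\begin{bmatrix}1&0&0\\0&0&1\end{bmatrix},
$$

and $B$, $D$, $F$ equal to zero. Only $x_2$ is unmeasured. Choose $x_y=\begin{bmatrix}y_1&0&y_2\end{bmatrix}^\top$, $N^\top=T_0=\begin{bmatrix}0&1&0\end{bmatrix}$, $R=\begin{bmatrix}1&0&0\end{bmatrix}$ and $\alpha=2$. Then $A_r=-1$, $C_r=1$ and $P=1/2$, and (3) reads

$$
\dot z_i=-(i+1)\xi_i+y_1+y_2,\qquad \xi_i=z_i+iy_1,\qquad i=1,2.
$$

For every $\tau>0$ and $t\ge\tau$, Theorem 2 gives

$$
x_2(t)=\xi_1(t)-\frac{d(t)-e^{-3\tau}d(t-\tau)}{1-e^{-\tau}},\qquad d=\xi_1-\xi_2.
$$

## 4 Conclusion

Under the two rank conditions of Assumption 1, an appointed-time unknown input observer of order $2r$ follows from a dimension count, the error equation (5) and one Lyapunov equation. The explicit gains work for every preset time. Arbitrary separated gains, including all those of Lv et al. (2022), work for almost all preset times, and that restriction cannot be removed in general.
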